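\documentclass[12pt]{iopart}
\usepackage{iopams}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\par\noindent{\it #1.}\ }{\hfill$\square$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\sgn}{\mathop{\mathrm{sgn}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ve}{\mathbf{e}}
\begin{document}

\title[Asymmetry and the Recall of Weak Cues]
{Strong Synaptic Asymmetry Speeds Up the Recall of Weak Cues in a One Pattern Model of Associative Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the zero-temperature synchronous dynamics of a network with one pattern of strength $J_0$ and Gaussian couplings of symmetry $0\le\eta\le1$, started from a random cue of overlap $m_0$. In the thermodynamic limit we prove, for all times, that the overlap grows at most exponentially in the mean number of flips (departures from period two) per neuron. With symmetric couplings and any fixed $J_0$, recall therefore takes at least of order $\log^2(1/m_0)$ steps. For $\eta\le1/10$ and $J_0\ge3$, an overlap of $0.9$ is reached in order $\log(1/m_0)$ steps and kept forever. For small enough $\eta$, logarithmic recall to a positive overlap holds for every $J_0>\sqrt{\pi/2}$. A small hysteresis in the neurons makes the difference qualitative: fast recall survives for small $\eta$, while weak cues are never recalled for $\eta$ close to one. For a finite symmetric network with Gaussian diagonal and fixed $J_0$, we show that recall from a random state needs at least of order $\log N\log\log N$ steps.
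\end{abstract}
\maketitle

\section{Introduction}

Symmetric synapses give a neural network an energy function, but they also give it a great many spurious attractors. Hertz, Grinstein and Solla \cite{hgs} and Parisi \cite{parisi} suggested that random asymmetry could be useful, because it might disturb the spurious states more than the memories. The suggestion concerns the long-time dynamics of a large system without detailed balance, so equilibrium methods cannot test it.

Dynamical mean-field theory replaces the network by one spin with coloured noise and a retarded self-interaction \cite{gdm,eo92,eo94}. When the couplings in opposite directions are uncorrelated, the self-interaction vanishes and the overlap obeys a scalar recursion \cite{dgz}. Otherwise the number of order parameters grows with time. For symmetric couplings the single-spin description has been justified over a fixed number of steps \cite{dandi}. Kanoria and Montanari \cite{km} obtained the same process from majority dynamics on trees of large degree, and followed the growth of a small bias, again over a fixed number of steps. Such results do not determine what happens to a weak cue at fixed signal strength, since the relevant time diverges as the cue vanishes.

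Eissfeller and Opper \cite{eo92,eo94} solved the single-spin equations by Monte Carlo sampling. Singh and Dasgupta \cite{sd} applied their method to a memory with one pattern of acquisition strength $J_0$, and followed it for up to a few hundred steps. They observed that lowering the symmetry parameter $\eta$ accelerates recall and enlarges the basin of attraction. For $\eta=1$ and a small initial overlap $m_0$, the evolution could be so slow that no time scale could be extracted. We know of no proof of either effect. Here we prove that asymmetry changes the order of magnitude of the recall time and, for neurons with a small hysteresis, the nature of the basin.

Our main results concern $0\le\eta\le1$ in the thermodynamic limit. The central one is a speed limit: each doubling of the overlap, apart from a bounded number, costs a fixed number of flips per neuron. A symmetric network pays for flips out of a finite store of energy. It therefore needs at least $c\log^2(1/m_0)$ steps for recall, for any fixed $J_0$. A strongly asymmetric network keeps flipping, and recalls in $O(\log(1/m_0))$ steps. We prove this for $\eta\le1/10$ and $J_0\ge3$, and for all $J_0>\sqrt{\pi/2}$ when $\eta$ is small enough. With a small hysteresis, the strongly asymmetric network still recalls every positive cue, whereas a nearly symmetric one never recalls a sufficiently weak cue. We also show that at $J_0=0$ the overlap decays exponentially for small $\eta$ but not for $\eta=1$.

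The symmetric network without hysteresis is known in statistics as the projected power method. It appears numerically to be weaker than the spectral method at moderate signal strength \cite{pwbm}. We prove that on a spiked Gaussian orthogonal matrix of size $N$, at any fixed $J_0$, it needs at least $c\log N\log\log N$ steps from a random start. Approximate message passing needs only $O(\log N)$ steps for $J_0>1$ \cite{lfw}.

Earlier lower bounds for iterative algorithms \cite{ser,cmw} limit the information gained per step and give logarithmic times. Our bound limits the information gained per flip. It builds on the familiar fact that a rare event reveals little about a Gaussian mean, which is also used in estimation under communication constraints \cite{bho}. The conditioning method is that of \cite{bolthausen,bm}, and the energy function is that of \cite{goles}. We recall the positivity of the response, and the separation of even and odd times, from the treatment of the unbiased symmetric case in \cite{km}, and claim no novelty for them.

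Section \ref{model} defines the network. Section \ref{meanfield} derives the single-spin process and its order properties. The theorems are stated and proved in Section \ref{results}, and Section \ref{conclusion} discusses what they leave open.

\section{The Model}
\label{model}

There are $N$ neurons $\sigma_i=\pm1$. By a gauge transformation the stored pattern is $\one=(1,\ldots,1)$, and the couplings are
\begin{equation}
J_{ij}=\frac{J_0}{N}+A_{ij}\quad(i\ne j),\qquad J_{ii}=0,\qquad J_0\ge0 .
\end{equation}
The pairs $(A_{ij},A_{ji})$, $i<j$, are independent and centred Gaussian, with
\begin{equation}
\E A_{ij}^2=\E A_{ji}^2=1/N,\qquad \E A_{ij}A_{ji}=\eta/N,\qquad 0\le\eta\le1 .
\end{equation}
The initial spins are independent of each other and of the couplings, with mean $m_0\in(0,1)$. They evolve by
\begin{equation}
\sigma_i(t+1)=\sgn\Big(\sum_jJ_{ij}\sigma_j(t)+\kappa\,\sigma_i(t-1)\Big),
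\label{rule}
\end{equation}
where $\sigma_i(-1)=0$, $\sgn0=1$ and $\kappa\ge0$. The model of \cite{sd} is the case $\kappa=0$.

A symmetric network ends in a cycle of length at most two. We therefore say that a neuron \emph{flips} at time $t$ if $\sigma_i(t)\ne\sigma_i(t-2)$. The hysteresis $\kappa$ is the threshold that the synaptic input must pass to cause a flip.

Let $m_N(t)=N^{-1}\sum_i\sigma_i(t)$. Lemma \ref{limit} shows that $m_N(t)$ and the fraction of neurons flipping at time $t$ have deterministic limits $m_t$ and $\varepsilon_t$ as $N\to\infty$. We shall be concerned with three quantities:
\begin{enumerate}
\item the activity $F_t=\sum_{s=2}^t\varepsilon_s$, with $F_0=F_1=0$;
\item the recall time $\tau(\mu)=\inf\{t:m_t\ge\mu\}$ for a target overlap $\mu$;
\item the basin, by which we mean the set of $m_0$ with $\tau(\mu)<\infty$.
\end{enumerate}

Write $\Psi(x)=\mathrm{erf}(x/\sqrt2)$. For $J_0>\sqrt{\pi/2}$, let $m_*$ be the positive root of $m=\Psi(J_0m)$. This is the retrieval overlap in the solvable case $\eta=\kappa=0$ \cite{dgz}. The positive constants $c,C$ may change from line to line, but never depend on $m_0$ or $t$.

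\section{Dynamical Mean-Field Theory}
\label{meanfield}

Let $g=(g_{-1},g_0,\ldots)$ be independent standard Gaussian variables, and let ${\cal F}_t$ be generated by $g_{-1},\ldots,g_{t-1}$. We write $\|\cdot\|$ for the $L^2$ norm. Sums over time start at $0$ unless stated otherwise. Put
\[
\phi_{-1}=g_{-1},\qquad b_{-1}=\Psi^{-1}(m_0),\qquad \sigma_0=\sgn(\phi_{-1}+b_{-1}).
\]
Given $\sigma_0,\ldots,\sigma_t$, let $e_0,\ldots,e_t$ be their Gram--Schmidt orthonormalization in $L^2$. Set $m_t=\E\sigma_t$, $b_t=J_0m_t$, $\alpha(t,s)=\E\sigma_te_s$ and $v_t=\alpha(t,t)^2$. Define the noise $\phi_t$ and the response $K$ by
\begin{equation}
\phi_t=\sum_{s\le t}\alpha(t,s)g_s,\qquad
\sum_{s<t}K(t,s)\sigma_s=\sum_{s<t}\E[\sigma_tg_s]\,e_s .
\label{defK}
\end{equation}
With $M(t,s)=\eta K(t,s)+\kappa\delta_{s,t-1}$, the next spin is
\begin{equation}
\fl \sigma_{t+1}=\sgn h_t,\qquad h_t=\phi_t+b_t+Y_t,\qquad Y_t=\sum_{s<t}M(t,s)\sigma_s .
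\label{eff}
\end{equation}
The spins $\sigma_0,\ldots,\sigma_t$ are ${\cal F}_t$-measurable. If $v_t>0$, then $\sigma_{t+1}$ is not, so $v_{t+1}>0$. As $v_0=1$, the construction continues for all $t$.

Let $C(t,s)=\E\sigma_t\sigma_s$. Equation (\ref{defK}) gives, for all $s,t\ge0$,
\begin{equation}
\fl \E\phi_t\phi_s=C(t,s),\qquad a(t,s):=\E\sigma_t\phi_s=\sum_{u<t}K(t,u)C(u,s).
\label{novikov}
\end{equation}
For $\kappa=0$ these are the equations sampled in \cite{eo94,sd}. The norm of $\sum_sK(t,s)\sigma_s$ is at most the supremum of $\E\sigma_tZ$ over standard Gaussian variables $Z$. Hence
\begin{equation}
\|Y_t\|\le y:=\sqrt{2/\pi}\,\eta+\kappa .
\label{defy}
\end{equation}

\begin{lemma}\label{limit}
For each fixed $t$, the empirical law of $(\sigma_i(0),\ldots,\sigma_i(t))$, $i\le N$, converges in probability to the law of $(\sigma_0,\ldots,\sigma_t)$.
\end{lemma}

\begin{proof}
First restore the diagonal: let $J=J_0\one\one^T/N+A$, with independent centred Gaussian $A_{ii}$ of variance $(1+\eta)/N$. The law of $A$ is now invariant under orthogonal conjugation. Write $\langle x,x'\rangle=N^{-1}\sum_ix_ix'_i$, with norm $|\cdot|_N$. Orthonormalize $\sigma(0),\sigma(1),\ldots$ to get $\ve_0,\ve_1,\ldots$, putting $\ve_t=0$ if $\sigma(t)$ is in the span of its predecessors. Let $\Pi_t$ project on the orthogonal complement of $\sigma(0),\ldots,\sigma(t-1)$.

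Reveal $A\ve_t$ and $A^T\ve_t$ at step $t$. By invariance and induction, before this step $\ve_t$ is known and $\Pi_tA\Pi_t$ is distributed as the same block of an independent copy of $A$. After adding independent Gaussian components in the kernel of $\Pi_{t+1}$, we can therefore write, when $\ve_t\ne0$,
\[
\Pi_{t+1}A\ve_t=\Pi_{t+1}G_t,\qquad \Pi_{t+1}A^T\ve_t=\Pi_{t+1}G'_t .
\]
Here the $(G_{t,i},G'_{t,i})$ are standard Gaussian pairs with correlation $\eta$, independent of each other and of the past. If $\ve_t=0$ we draw them afresh. We also write $\sigma_i(0)=\sgn(G_{-1,i}+b_{-1})$. For $\ve_t\neq0$,
\[
A\ve_t=\Pi_{t+1}G_t+\langle\ve_t,A\ve_t\rangle\ve_t+\sum_{s<t}\langle G'_s,\ve_t\rangle\ve_s .
\]
The numbers $\langle\ve_t,A\ve_t\rangle$, $\langle G_t,\ve_s\rangle$ and $\langle G'_t,\ve_s\rangle$, $s\le t$, have mean square at most $2/N$. Expanding $\sigma(t)$ in the $\ve_s$ gives
\begin{equation}
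A\sigma(t)=\sum_{s\le t}\langle\sigma(t),\ve_s\rangle G_s+\sum_{s<t}\langle G'_s,\sigma(t)\rangle\ve_s+z_t ,
\label{exact}
\end{equation}
where $z_t$ lies in the span of $\sigma(0),\ldots,\sigma(t)$, and $|z_t|_N\to0$ in probability.

Let $\bar\sigma_i(t)$ be the process (\ref{eff}) driven by $g_s=G_{s,i}$. Suppose that $|\sigma(s)-\bar\sigma(s)|_N\to0$ for $s\le t$. The law of large numbers and $v_s>0$ show that the overlaps and Gram--Schmidt coefficients converge, and that $\langle G'_s,\sigma(t)\rangle\to\eta\,\E\sigma_tg_s$. By (\ref{exact}), the two local fields differ by $o(1)$ in $|\cdot|_N$. Since $h_t$ has no atom at zero, $|\sigma(t+1)-\bar\sigma(t+1)|_N\to0$.

The diagonal of $J$ has operator norm $o(1)$, and $J$ has operator norm $O(1)$, in probability. The same induction shows that deleting the diagonal changes each $\sigma(t)$ by $o(1)$.
\end{proof}

It is useful to hold the kernels fixed and vary the input. For $x=(x_{-1},x_0,\ldots)$ define
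\[
S_0(x)=\sgn x_{-1},\qquad S_{t+1}(x)=\sgn\Big(x_t+\sum_{s<t}M(t,s)S_s(x)\Big).
\]
Then $\sigma_t=S_t(\phi+b)$. The function $S_t$ is odd outside finitely many hyperplanes, and the vector $(\phi_{-1},\ldots,\phi_{t-1})$ has a density.

\begin{lemma}\label{mono}
For all times:
\begin{enumerate}
\item $S_t$ is nondecreasing in each coordinate, and $K(t,s)$, $C(t,s)$ and $m_t$ are nonnegative;
\item $\Pb(|h_t|\le r)\le r$ for $r\ge0$;
\item $\E S_t(\phi+\beta\one)\ge\Psi(\beta)$ for $\beta\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Differentiating the Gaussian density and using (\ref{novikov}) gives
\begin{equation}
K(t,s)=\frac{\partial}{\partial b_s}\E S_t(\phi+b),\qquad 0\le s<t ,
\label{resp}
\end{equation}
with the kernels held fixed. Suppose that (i) holds before time $t$. Then $S_t$ is nondecreasing, so $K(t,s)\ge0$ and $m_t\ge\E S_t(\phi)=0$. Pitt's theorem \cite{pitt} states that bounded nondecreasing functions of a Gaussian vector with nonnegative covariances are nonnegatively correlated. It gives $C(t,s)\ge m_tm_s\ge0$ for $s\le t$.

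(ii) Condition on $\phi_{-1}$ and on $\phi_s-C(s,t)\phi_t$, $0\le s<t$. These variables are independent of $\phi_t$. By (i), $Y_t$ becomes a nondecreasing function of $\phi_t$. The values of $\phi_t$ for which $|h_t|\le r$ thus lie in an interval of length $2r$, which has probability at most $2r/\sqrt{2\pi}$.

(iii) The set of $(g_{-1},\ldots,g_{t-1})$ on which $S_t(\phi)=1$ has measure $1/2$. Each $\phi_s$ is a linear form of unit norm in $g$. By (i), $S_t(\phi+\beta\one)=1$ on the Euclidean $\beta$-neighbourhood of this set. By the Gaussian isoperimetric inequality \cite{borell}, the $\beta$-neighbourhood of a set of measure $1/2$ has measure at least $(1+\Psi(\beta))/2$.
\end{proof}

One consequence is that, for every $\eta\in[0,1]$, $\kappa\ge0$ and $t$,
\begin{equation}
m_t\ge\min(m_0,m_*)\qquad\mbox{if }J_0>\sqrt{\pi/2}.
\label{floor}
\end{equation}
Indeed, $x=\min(m_0,m_*)$ satisfies $J_0x\ge\Psi^{-1}(x)$. If $m_s\ge x$ for $s<t$, then $b_s\ge\Psi^{-1}(x)$ for $-1\le s<t$, and (i) and (iii) give $m_t\ge x$. A good cue is therefore never lost. The question is what happens to a weak one.

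\section{Results of the Long-Time Analysis}
\label{results}

We begin with the speed limit, which holds at every degree of symmetry.

\begin{theorem}\label{speed}
There is $C=C(J_0)$ such that, for all $\eta\in[0,1]$, $\kappa\ge0$, $m_0$ and $t$,
\[
m_t\le m_0\exp\,[C(1+F_t)] .
\]
\end{theorem}

The idea is to hide the sign of the pattern and ask how well it can be guessed from the history of one neuron. Fix a sequence $w=(w_{-1},w_0,\ldots)$. Let $\xi=\pm1$ be a uniform sign independent of $g$, and put $x=g+\xi w$. Let $f_t$ be $\pm1$-valued Borel functions of $x_{-1},\ldots,x_{t-1}$ that are odd almost everywhere. Let ${\cal G}_t$ be generated by $f_0(x),\ldots,f_t(x)$, and put
\[
\fl R_t=\|\E[\xi|{\cal G}_t]\|^2,\qquad \lambda_t^2=\sum_{s=-1}^{t-1}w_s^2,\qquad
\tilde F_t=\sum_{s=2}^t\Pb\big(f_s(x)\ne f_{s-2}(x)\big).
\]
By oddness, the flip probabilities are unchanged if $x$ is replaced by $g+w$. Likewise, if $f$ is an odd function of $(f_0,\ldots,f_t)$, then
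\begin{equation}
\E f(g+w)=\E\,\xi f(x)\le\sqrt{R_t}\;\|f(g+w)\| .
\label{test}
\end{equation}

\begin{lemma}\label{info}
We have $R_t\le\lambda_t^2$. Suppose also that $\lambda_0\le\beta$ and $\lambda_{t+1}^2\le\beta^2+\Gamma R_t$ for all $t<T$, where $\Gamma\ge0$. Then, for $t\le T$,
\[
\sqrt{R_t}\le\beta\exp\,[C(\Gamma)(1+\tilde F_t)] .
\]
\end{lemma}

\begin{proof}
Fix $t$ and write $\lambda=\lambda_t$. By Bayes' rule,
\[
X:=\E[\xi|x_{-1},\ldots,x_{t-1}]=\tanh(\xi\lambda^2+\lambda Z),
\]
where $Z$ is standard Gaussian and independent of $\xi$. For $s\le t$ we have $R_s=\|\E[X|{\cal G}_s]\|^2$. Since $\tanh$ is odd and 1-Lipschitz,
\[
R_t\le\E X^2=\E\,\xi X=\E\tanh(\lambda^2+\lambda Z)\le\lambda^2 .
\]
Treating $\lambda\le1$ and $\lambda>1$ separately, we also get $|X|\le\lambda(1+|Z|)$.

Now let $1\le L<t$ satisfy $\tilde F_t-\tilde F_L\le\delta\le1/2$. Let $\Omega$ be the event that a flip occurs in $(L,t]$, so that $\Pb(\Omega)\le\delta$. Put $p=\Pb(\Omega|{\cal G}_L)$. An atom $B$ of ${\cal G}_L$ contributes
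\[
\min_k\E\big[(\E[X|{\cal G}_t]-k)^2\,1_B\big]
\]
to $R_t-R_L$. If $p>1/2$ on $B$, take $k=0$. The contribution is then at most $2p\,\E X^21_B$.

If $p\le1/2$, take $k=\E[X|B\setminus\Omega]$. The set $B\setminus\Omega$ is a single atom of ${\cal G}_t$, because a history has only one continuation without flips. The integrand vanishes on it, so the contribution is at most
\[
2\,\E X^21_{B\cap\Omega}+2k^2\,\Pb(B\cap\Omega)
\le2\,\E X^21_{B\cap\Omega}+\frac{2p}{1-p}\,\E X^21_B .
\]
Summing over $B$ gives $R_t-R_L\le6\,\E X^2W$, where $W=(1_\Omega+2p)/3$. Here $0\le W\le1$ and $\E W\le\delta$.

Since $\E\rme^{Z^2/4}=\sqrt2$, Jensen's inequality under the weight $W/\E W$ gives $\E Z^2W\le4\,\E W\log(\sqrt2/\E W)$. Hence $\E(1+|Z|)^2W\le8\delta\log(2/\delta)$, and
\begin{equation}
R_t-R_L\le48\,\delta\log(2/\delta)\,\lambda_t^2 .
\label{block}
\end{equation}
The length $t-L$ of the interval does not enter this bound.

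Choose $\delta$ with $96\,\Gamma\delta\log(2/\delta)\le1$, and put $Q_t=\beta^2+\Gamma R_t$. This sequence is nondecreasing and $R_t\le\lambda_t^2\le Q_{t-1}$, where $Q_{-1}=\beta^2$. Thus $Q_t\le(1+\Gamma)Q_{t-1}$ at every step. For $L,t$ as above, (\ref{block}) gives $Q_t-Q_L\le Q_t/2$, that is, $Q_t\le2Q_L$.

Group the times $1\le s\le t$ by the value of $\lfloor\tilde F_s/\delta\rfloor$. There are at most $1+\tilde F_t/\delta$ groups, each an interval. On entering a group $Q$ gains a factor of at most $1+\Gamma$, and inside it a factor of at most $2$. Therefore $R_t\le Q_t\le\beta^2[2(1+\Gamma)]^{2+\tilde F_t/\delta}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{speed}]
Put $u_s=\E e_s$, $w_{-1}=b_{-1}$ and $w_s=J_0u_s$. Since $m_t=\sum_s\alpha(t,s)u_s$,
\[
\phi_t+b_t=\sum_{s\le t}\alpha(t,s)(g_s+w_s).
\]
Thus $\sigma_t=f_t(g+w)$ with $f_t$ as above, and $\tilde F_t=F_t$. The variable $\sum_{s\le t}u_se_s$ is linear in $\sigma_0,\ldots,\sigma_t$. Its mean and squared norm both equal $\sum_{s\le t}u_s^2$. By (\ref{test}),
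\begin{equation}
m_t^2\le\sum_{s\le t}u_s^2\le R_t,\qquad R_{t+1}\le\lambda_{t+1}^2\le b_{-1}^2+J_0^2R_t .
\label{onestep}
\end{equation}
Lemma \ref{info} applies with $\beta=b_{-1}$ and $\Gamma=J_0^2$. If $m_0\le1/2$, then $b_{-1}\le2m_0$. If $m_0>1/2$, the theorem is trivial for $C\ge\log2$.
\end{proof}

\subsection{Symmetric and Nearly Symmetric Couplings}

Write $\gamma=1-\eta$ and $\hat\gamma=\gamma\sqrt{\log(\rme/\gamma)}$, with $\hat\gamma=0$ at $\eta=1$.

\begin{theorem}\label{slow}
Fix $J_0\ge0$.
\begin{enumerate}
\item Let $\kappa\ge0$, $m_0<\mu$ and $\ell=\log(\mu/m_0)$. There is $c=c(J_0)>0$ such that
\[
\tau(\mu)\ge c\,\min\{\ell^2,\ \ell/\hat\gamma\}.
\]
In particular, $\tau(\mu)\ge c\log^2(\mu/m_0)$ for symmetric couplings.
\item Let $\kappa>0$. There is $\gamma_1=\gamma_1(J_0,\kappa)>0$ such that, for $\gamma\le\gamma_1$ and all $m_0$ and $t$,
\[
F_t\le2(2+J_0)/\kappa,\qquad m_t\le m_0\exp\,[C(J_0)(1+1/\kappa)] .
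\]
Hence $\tau(\mu)=\infty$ whenever $m_0/\mu$ is small enough.
\end{enumerate}
\end{theorem}

\begin{proof}
For $t\ge1$ define the dissipation
\[
\fl D_t=\E(\sigma_{t+1}-\sigma_{t-1})(h_t-\kappa\sigma_{t-1})
=2\,\E(|h_t|+\kappa)1_{\{\sigma_{t+1}\ne\sigma_{t-1}\}} .
\]
By Lemma \ref{mono}(ii),
\begin{equation}
D_t\ge2\int_0^\infty(\varepsilon_{t+1}-r)_+\,\rmd r+2\kappa\varepsilon_{t+1}
=\varepsilon_{t+1}^2+2\kappa\varepsilon_{t+1}.
\label{diss}
\end{equation}
Define the energy $H_t=\eta[a(t+1,t)+a(t,t+1)]+J_0m_tm_{t+1}$. By (\ref{novikov}) and Lemma \ref{mono}(i), $0\le a(t,s)\le1$, so $0\le H_t\le2+J_0$. Equation (\ref{novikov}) also gives
\[
\E\sigma_u(h_t-\kappa\sigma_{t-1})=a(u,t)+\eta\,a(t,u)+J_0m_um_t .
\]
Subtracting the cases $u=t+1$ and $u=t-1$, we obtain the balance
\begin{equation}
D_t=H_t-H_{t-1}+\gamma\,\E(\sigma_{t+1}-\sigma_{t-1})\phi_t .
\label{balance}
\end{equation}

(i) For $\gamma>0$ put $x=\sqrt{2\log(1/\gamma)}$. Then $\E(|\phi_t|-x)_+\le\rme^{-x^2/2}=\gamma$. The last term of (\ref{balance}) is therefore at most $2\gamma x\varepsilon_{t+1}+2\gamma^2$. For $\gamma=0$ it is absent. Sum over $1\le t<T$, and use (\ref{diss}) and the Cauchy--Schwarz inequality:
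\[
F_T^2/T\le2+J_0+2\gamma xF_T+2\gamma^2T .
\]
Since $2x+\sqrt2\le4\sqrt{\log(\rme/\gamma)}$, it follows that
\begin{equation}
F_T\le\sqrt{(2+J_0)T}+4\hat\gamma T .
\label{activity}
\end{equation}
If $\tau=\tau(\mu)$ is finite, then $\tau\ge1$ and Theorem \ref{speed} gives $\ell\le C(\sqrt\tau+\hat\gamma\tau)$. This proves (i).

(ii) We first bound the susceptibility $\chi_t=\sum_{s<t}K(t,s)$. Group the times $s<t$ by parity and by $\lfloor4F_s\rfloor$. There are at most $2(1+4F_t)$ groups. For $s,u$ in the same group, $\Pb(\sigma_s\ne\sigma_u)\le1/4$, so $C(s,u)\ge1/2$. Now $\sum_sK(t,s)C(s,u)=a(t,u)\le1$, and all the terms are nonnegative. Each group thus contributes at most $2$ to $\chi_t$, and $\chi_t\le4+16F_t$.

Substitute $\phi_t=(h_t-\kappa\sigma_{t-1})-b_t-\eta\sum_sK(t,s)\sigma_s$ in (\ref{balance}). This gives
\[
\eta D_t\le H_t-H_{t-1}+2\gamma\varepsilon_{t+1}(J_0+\chi_t).
\]
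Put $F_*=2(2+J_0)/\kappa$, and choose $\gamma_1\le1/2$ with $4\gamma_1(J_0+4+16F_*)\le\kappa$. Suppose that $F_T\le F_*$. For $1\le t\le T$, (\ref{diss}) then gives
\[
\kappa\varepsilon_{t+1}\le H_t-H_{t-1}+\kappa\varepsilon_{t+1}/2 .
\]
Summing, $F_{T+1}\le F_*$. The bound on $F_t$ follows by induction, and the bound on $m_t$ from Theorem \ref{speed}.
\end{proof}

\subsection{Strongly Asymmetric Couplings}

Recall that $y=\sqrt{2/\pi}\,\eta+\kappa$. The condition $y\le0.08$ holds, for example, if $\kappa=0$ and $\eta\le1/10$.

\begin{theorem}\label{fast}
The following statements hold for every $m_0\in(0,1)$.
\begin{enumerate}
\item If $y\le0.08$ and $J_0\ge3$, then, with an absolute constant $C$,
\[
m_t\ge0.9\qquad\mbox{for all }\ t\ge C+\frac{\log(1/m_0)}{\log(0.7J_0)} .
\]
\item There is an absolute constant $y_0\in(0,0.08]$ such that, if $y\le y_0$, $\sqrt{\pi/2}<J_0\le3$ and $0<\mu<m_*$, then
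\[
m_t\ge\mu\qquad\mbox{for all }\ t\ge C(J_0,\mu)\,[1+\log(1/m_0)] .
\]
\end{enumerate}
\end{theorem}

The order $\log(1/m_0)$ is optimal by (\ref{onestep}). The proof shows that the noise keeps a fresh component of fixed size, which keeps the neuron sensitive to the signal.

For standard Gaussian $Z,Z'$ of correlation $q$, let $V(q,b)=\E\sgn(Z+b)\sgn(Z'+b)$. Differentiation in $q$ gives
\begin{equation}
\fl V(q,b)=\Psi(b)^2+\frac2\pi\int_0^q\frac{\rme^{-b^2/(1+r)}}{\sqrt{1-r^2}}\,\rmd r
=1-\frac2\pi\int_q^1\frac{\rme^{-b^2/(1+r)}}{\sqrt{1-r^2}}\,\rmd r .
\label{V}
\end{equation}
In particular, $V$ is nondecreasing in $b\ge0$.

\begin{lemma}\label{fresh}
For $0<\beta\le b_t$,
\begin{equation}
m_{t+1}\ge\Psi(b_t-\beta)-y^2/\beta^2 .
\label{large}
\end{equation}
If $0<v\le v_t$, then also
\begin{eqnarray}
m_{t+1}\ge\Psi(\beta)-\beta y/(2v)\qquad(0\le\beta\le b_t),\label{small}\\
\sqrt{1-v_{t+1}}\le\sqrt{V(1-v,b_t)}+y\sqrt{2/(\pi v)} .\label{innov}
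\end{eqnarray}
\end{lemma}

\begin{proof}
Let $Y^\pm=\sum_sM(t,s)S_s(\phi\pm b)$ and $\bar Y=(Y^++Y^-)/2$. Monotonicity gives $Y^-\le\bar Y\le Y^+$. Oddness and (\ref{defy}) give $\|\bar Y\|\le y$. Therefore
\begin{eqnarray*}
2m_{t+1}&=&\E\sgn(\phi_t+b_t+Y^+)-\E\sgn(\phi_t-b_t+Y^-)\\
&\ge&2\,\Pb(|\phi_t+\bar Y|<b_t).
\end{eqnarray*}
Chebyshev's inequality for $\bar Y$ now proves (\ref{large}).

On an enlarged probability space, write $\sqrt{v_t}\,g_t=\sqrt v\,Z+\sqrt{v_t-v}\,Z'$, with $Z,Z'$ standard Gaussian and independent of each other and of ${\cal F}_t$. Let ${\cal H}$ be generated by ${\cal F}_t$ and $Z'$. The variables $\psi=\phi_t-\sqrt v\,Z$, $Y_t$ and $\bar Y$ are ${\cal H}$-measurable. The density of $\sqrt v\,Z$ has Lipschitz constant less than $1/(4v)$. The densities of $\phi_t+\bar Y$ and $\phi_t$ thus differ by at most $y/(4v)$. Integration over $(-\beta,\beta)$ proves (\ref{small}).

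The projection of $\sigma_{t+1}$ on the span of $\sigma_0,\ldots,\sigma_t$ has norm $\sqrt{1-v_{t+1}}$. This is at most the norm of
\[
\E[\sigma_{t+1}|{\cal H}]=\Psi\big((\psi+b_t+Y_t)/\sqrt v\big).
\]
Without $Y_t$, the squared norm would be $V(1-v,b_t)$. Since $\Psi$ has Lipschitz constant $\sqrt{2/\pi}$, (\ref{innov}) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{fast}]
(i) We have $0.2611<\Psi(1/3)<0.2612$. By (\ref{V}),
\[
V(1/2,1/3)\le\Psi(1/3)^2+\rme^{-2/27}/3<0.378 .
\]
Also $\sqrt{0.378}+0.16/\sqrt\pi<0.706<1/\sqrt2$. By (\ref{innov}), if $v_t\ge1/2$ and $b_t\le1/3$, then $v_{t+1}\ge1/2$.

Let $t_1$ be the first $t\ge0$ with $b_t>1/3$. For $t\le t_1$ we have $v_t\ge1/2$, so (\ref{small}) and the concavity of $\Psi$ give
\[
m_{t+1}\ge[3\Psi(1/3)-0.08]\min(b_t,1/3)\ge0.7\min(J_0m_t,1/3).
\]
Hence $t_1\le\log(1/m_0)/\log(0.7J_0)$ and $m_{t_1+1}\ge7/30$.

For $m_t\ge7/30$, (\ref{large}) with $\beta=0.3$ gives $m_{t+1}\ge\Lambda(m_t)$, where $\Lambda(m)=\Psi(3m-0.3)-0.072$. This function is increasing and concave for $m\ge0.1$. Since $\Psi(0.4)>0.3108$ and $\Psi(2.4)>0.98$, we have $\Lambda(m)\ge m+0.005$ at both ends of $[7/30,0.9]$, and so throughout it. The overlap reaches $0.9$ in a bounded number of further steps and never falls below it again.

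(ii) Assume for now only that $J_0\le3$. By (\ref{V}), $1-V(1-v,3)\ge c\sqrt v$. We can therefore fix $v\in(0,1)$ with $V(1-v,3)<1-v$. For small $y_0$, (\ref{innov}) gives $v_t\ge v$ for all $t$. Put $\rho=(2\pi v)^{-1/2}$, and decrease $y_0$ so that $y\le y_0$ implies $16\rho(4\rho\eta+\kappa)\le1$.

For deterministic inputs $b',b''$, put $\Delta=b'-b''$ and $[\Delta]_t=\max_{-1\le s<t}2^{s+1-t}|\Delta_s|$. We claim that
\begin{equation}
d_t:=\Pb\big(S_t(\phi+b')\ne S_t(\phi+b'')\big)\le2\rho\,[\Delta]_t .
\label{forget}
\end{equation}
This is clear for $t=0$. Suppose that it holds up to time $t$, for all inputs. Perturb $b$ in the direction $(2^{t-1-s})_{0\le s<t}$. Then (\ref{resp}) and (\ref{forget}) give $\sum_sK(t,s)2^{t-1-s}\le4\rho$. Given ${\cal F}_t$, the density of $\phi_t$ is at most $\rho$. Using $[\Delta]_s\le2^{t+1-s}[\Delta]_{t+1}$, we get
\[
\fl d_{t+1}\le\rho\Big(|\Delta_t|+2\sum_{s<t}M(t,s)d_s\Big)
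\le\rho\,[\Delta]_{t+1}\big(1+16\rho(4\rho\eta+\kappa)\big)\le2\rho\,[\Delta]_{t+1}.
\]
This proves the claim.

Now let $J_0$ and $\mu$ be as in the theorem. By concavity there is $\theta>0$ with $\Psi(J_0x)\ge(1+2\theta)x$ on $[0,\mu]$. Choose an integer $k\ge1$ with $4\rho J_02^{-k}\le\theta$. Suppose that $t\ge k-1$, $0<x\le\mu$, and $m_s\ge x$ for $t-k<s\le t$. Let $b'$ equal $J_0x$ at these $k$ times and zero at all others, and let $b''=J_0x\one$. Lemma \ref{mono} and (\ref{forget}) give
\[
m_{t+1}\ge\E S_{t+1}(\phi+b')\ge\Psi(J_0x)-4\rho\,2^{-k}J_0x\ge(1+\theta)x .
\]
Starting from (\ref{floor}), induction on $j$ shows that $m_t\ge\min\{\mu,(1+\theta)^jm_0\}$ for all $t\ge jk$.
\end{proof}

\subsection{The Remanent Overlap: $J_0=0$}

Eissfeller and Opper \cite{eo94} found numerically that relaxation changes character as $\eta$ increases. The next result shows that some such change must occur, because forgetting also costs flips.

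\begin{theorem}\label{rem}
Let $J_0=0$. If $y\le y_0$, then $m_t\le C\,2^{-t}\Psi^{-1}(m_0)$. If $\eta>0$, then at even times
\[
m_t\ge m_0\exp\,[-C(\eta)(1+F_t)] .
\]
Consequently, at even $t\ge2$, $m_t\ge m_0\rme^{-C\sqrt t}$ for $\eta=1$, and $m_t\ge c(\eta,\kappa)\,m_0$ under the hypotheses of Theorem \ref{slow}(ii).
\end{theorem}

\begin{proof}
The upper bound is (\ref{forget}) with $b'=b$ and $b''=0$.

For the lower bound, we show that $C(t,s)=0$ for odd $t-s$ and $K(t,s)=0$ for even $t-s$. If this holds before time $t$, the families $(\sigma_0,\phi_1,\phi_3,\ldots)$ and $(\phi_0,\phi_2,\ldots)$, with indices below $t$, are independent. Up to time $t$, the even spins are functions of the first family, and the odd spins are odd functions of the second. With (\ref{resp}), this gives the assertion at time $t$.

For odd $s$, $S_s$ does not depend on $x_{-1}$. Differentiating Lemma \ref{mono}(iii) at $\beta=0$ gives $\chi_s\ge\sqrt{2/\pi}$. Let $t$ be even and $x=\eta\sqrt{2/\pi}$. Let $\Omega$ be the event that $|\phi_s|<x$ for all odd $s<t$. On $\Omega$, every even spin up to time $t$ equals $\sigma_0$. Write $\sigma_t^\pm$ for the value of $\sigma_t$ when $\sigma_0=\pm1$. Oddness and monotonicity give
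\[
m_t=m_0\,\E(\sigma_t^+-\sigma_t^-)/2\ge m_0\,\Pb(\Omega).
\]

Group the odd times by $\lfloor F_s/\delta\rfloor$, where $\delta=(x/16)^2$. For odd $s,s'$ we have $\E(\phi_s-\phi_{s'})^2\le4|F_s-F_{s'}|$. By the Sudakov--Fernique inequality \cite{at}, a centred Gaussian process with smaller mean square increments has a smaller expected maximum. Comparison with Brownian motion gives $\E\max_s|\phi_s-\phi_u|\le4\sqrt\delta=x/4$ in a group with first element $u$. This maximum is below $x/2$ with probability at least $1/2$.

Symmetric convex events for a centred Gaussian vector are nonnegatively correlated \cite{royen}. Intersecting the above events with the events $|\phi_u|<x/2$, we obtain $\Pb(\Omega)\ge[\Psi(x/2)/2]^{1+F_t/\delta}$. The last assertions follow from (\ref{activity}) and Theorem \ref{slow}(ii).
\end{proof}

\subsection{Finite Symmetric Networks}

Lemma \ref{info} does not use monotonicity. It can therefore be applied to a finite network over times that grow with $N$. Here we retain the Gaussian diagonal, as in the usual spiked matrix model, and we allow $m_0=0$.

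\begin{theorem}\label{finite}
Let $\kappa=0$ and $J=J_0\one\one^T/N+A$, where $A$ is symmetric and centred Gaussian, with independent entries of variance $1/N$ above the diagonal and $2/N$ on it. Fix $J_0\ge0$ and $0<\nu<1/2$, and let $0\le m_0\le N^{-\nu}$. There is $c=c(J_0,\nu)>0$ such that, with probability tending to one,
\[
|m_N(t)|\le N^{-\nu/2}\qquad\mbox{for all }\ t\le c\log N\log\log N .
\]
\end{theorem}

\begin{proof}
Let $T=\lfloor\log^2N\rfloor$, and use the notation of Lemma \ref{limit}. Put $\alpha_N(t,s)=\langle\sigma(t),\ve_s\rangle$, $u_s=\langle\one,\ve_s\rangle$, $w_{-1}=b_{-1}$ and $w_s=J_0u_s$. The last two terms of (\ref{exact}) lie in the span of $\sigma(0),\ldots,\sigma(t)$. Hence $\sigma_i(t)=f_t(G_{\cdot,i}+w)$ exactly, where $f_0(x)=\sgn x_{-1}$ and
\[
f_{t+1}(x)=\sgn\Big(\sum_{s\le t}\alpha_N(t,s)x_s+\sum_{s\le t}M_N(t,s)f_s(x)\Big)
\]
for some random coefficients $M_N$. Each $\alpha_N(t,\cdot)$ is a unit vector, so these functions are odd almost everywhere.

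Let $\Pb_N$ be the empirical law of the independent vectors $G_{\cdot,i}$. In the next three paragraphs, $\Pb$ and $\E$ refer to a fresh Gaussian vector $g$, with all coefficients held fixed. Consider the sets $\{g:\sum_{s\le T}k_sf_s(g+w)>r\}$, for all values of $\alpha_N,M_N,w,k,r$. They are computed by one feedforward architecture with $T+2$ threshold units and $O(T^2)$ weights. Their VC dimension is thus $d=O(T^2\log T)$ \cite{bh}. The relative VC inequalities \cite[Theorem 5.1]{bbl} state that, with probability at least $1-1/N$, every set $B$ in a class of dimension $d$ satisfies
\begin{equation}
\fl |\Pb_N(B)-\Pb(B)|\le\omega\big(\sqrt{\Pb_N(B)}+\omega\big),\qquad
\omega=C\sqrt{d\log N/N}=N^{-1/2+o(1)} .
\label{vc}
\end{equation}
We work on this event, and define $R_t$ and $\tilde F_t$ from the realized coefficients. A flip event is a union of two sets in the class. So $\tilde F_t\le F_t^N+1$ for large $N$, where $F_t^N$ is the actual number of flips per neuron up to time $t\le T$.

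Let $U_t^2=\sum_{s\le t}u_s^2$, so that $|m_N(t)|\le U_t$. If $U_t>0$, the vector $\sum_{s\le t}u_s\ve_s/U_t$ is obtained by evaluating a linear combination $f$ of $f_0,\ldots,f_t$ at the points $G_{\cdot,i}+w$. Regarding $f$ as the random variable $f(g+w)$, we have $\E_Nf=U_t$ and $\E_Nf^2=1$. Truncate $f$ to $[-1/\omega,1/\omega]$, and call the result $\bar f$. Then $|\E_Nf-\E_N\bar f|\le\omega$. Integrate (\ref{vc}) over the sets $\{\pm f>r\}$, using $\Pb_N(\pm f>r)\le\min(1,r^{-2})$:
\[
|\E_N\bar f-\E\bar f|\le2\omega\,[2+\log(1/\omega)],\qquad \E\bar f^2\le7 .
\]

Truncation preserves oddness, so (\ref{test}) gives $U_t\le\sqrt{7R_t}+N^{-1/2+o(1)}$, uniformly in $t\le T$. Since $\lambda_{t+1}^2=b_{-1}^2+J_0^2U_t^2$, Lemma \ref{info} applies for large $N$ with $\beta=3N^{-\nu}$ and $\Gamma=14J_0^2$. We conclude that
\begin{equation}
|m_N(t)|\le N^{-\nu}\exp\,[C(J_0)(1+F_t^N)],\qquad t\le T .
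\label{finitespeed}
\end{equation}

It remains to count flips. Put $\epsilon=4/\log\log N$ and $r=\rme^{-2/\epsilon}=(\log N)^{-1/2}$. For a fixed configuration $\sigma$, the vector $J\sigma$ is Gaussian with covariance $I+\sigma\sigma^T/N\ge I$. The probability that $k$ given fields all lie in $[-r,r]$ is at most $r^k$. Take a union bound over configurations and sets of sites. Except with probability $4^Nr^{\epsilon N}=(4/\rme^2)^N$, no configuration has $\epsilon N$ or more such fields.

The energy $\langle\sigma(t+1),J\sigma(t)\rangle$ lies between $0$ and the operator norm of $J$, which is at most $3+J_0$ with probability tending to one. By symmetry, its increment at time $t$ is $2N^{-1}\sum_i|(J\sigma(t))_i|$, summed over the neurons that flip at time $t+1$. Therefore
\[
F_t^N\le\epsilon t+(3+J_0)/(2r).
\]
For $t\le c\log N\log\log N$ this is at most $4c\log N+O(\sqrt{\log N})$. For small $c$, the theorem follows from (\ref{finitespeed}).
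\end{proof}

\section{Conclusion and Discussions}
\label{conclusion}

The network can amplify a weak cue only by continuing to move. In the model of \cite{sd}, at any fixed $J_0\ge3$, the time to reach overlap $0.9$ is of order $\log(1/m_0)$ for $0\le\eta\le1/10$. For $\eta=1$ it is at least of order $\log^2(1/m_0)$. The ratio of the two times diverges as the cue weakens, although by (\ref{floor}) both networks hold a good cue forever.

With a small hysteresis and $J_0>\sqrt{\pi/2}$, there are two intervals of $\eta$ with different basins. Near $\eta=0$, every positive cue reaches a common positive level of overlap. Near $\eta=1$, (\ref{floor}) and Theorem \ref{slow} give $m_0\le m_t\le Cm_0$ for all $t$ and all small $m_0$. This is a rigorous counterpart of the simple and complex phase-space structures described in \cite{sd}.

Several questions are not settled. We have not proved fast recall at intermediate symmetry, such as the value $\eta=0.6$ simulated in \cite{sd}. Our upper bounds on the recall time concern only the limit $N\to\infty$, and we do not claim that the exponent $2$ is optimal. For $J_0<1$, (\ref{onestep}) gives $m_t\le\Psi^{-1}(m_0)/\sqrt{1-J_0^2}$, in line with \cite{cmw}, but we have not shown that a transition occurs at $J_0=1$.

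Finally, we do not know whether the symmetric network without hysteresis recalls every positive cue, as the data of \cite{sd} at $J_0=2$ suggest. By Theorem \ref{speed}, this would require the number of flips per neuron to diverge at least as fast as $\log(1/m_0)$. A bound on that number, uniform in $m_0$, would show that the basin excludes all sufficiently weak cues.

\section*{References}
\begin{thebibliography}{99}
\bibitem{hgs} Hertz J A, Grinstein G and Solla S A 1986 {\it AIP Conf. Proc.} {\bf 151} 212
\bibitem{parisi} Parisi G 1986 {\it J. Phys. A: Math. Gen.} {\bf 19} L675
\bibitem{gdm} Gardner E, Derrida B and Mottishaw P 1987 {\it J. Physique} {\bf 48} 741
\bibitem{eo92} Eissfeller H and Opper M 1992 {\it Phys. Rev. Lett.} {\bf 68} 2094
\bibitem{eo94} Eissfeller H and Opper M 1994 {\it Phys. Rev. E} {\bf 50} 709
\bibitem{dgz} Derrida B, Gardner E and Zippelius A 1987 {\it Europhys. Lett.} {\bf 4} 167
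\bibitem{dandi} Dandi Y, Gamarnik D, Pernice F and Zdeborov\'a L 2025 Sequential dynamics in Ising spin glasses, arXiv:2506.09877
\bibitem{km} Kanoria Y and Montanari A 2011 {\it Ann. Appl. Probab.} {\bf 21} 1694
\bibitem{sd} Singh M P and Dasgupta C 2003 Mean-field Monte Carlo approach to the dynamics of a one pattern model of associative memory, arXiv:cond-mat/0303061
\bibitem{pwbm} Perry A, Wein A S, Bandeira A S and Moitra A 2016 Message-passing algorithms for synchronization problems over compact groups, arXiv:1610.04583
\bibitem{lfw} Li G, Fan W and Wei Y 2023 Approximate message passing from random initialization with applications to $\mathbb{Z}_2$ synchronization, arXiv:2302.03682
\bibitem{ser} Simchowitz M, El Alaoui A and Recht B 2018 Tight query complexity lower bounds for PCA via finite sample deformed Wigner law {\it Proc. 50th ACM Symp. on Theory of Computing}
\bibitem{cmw} Celentano M, Montanari A and Wu Y 2020 The estimation error of general first order methods, arXiv:2002.12903
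\bibitem{bho} Barnes L P, Han Y and \"Ozg\"ur A 2020 Lower bounds for learning distributions under communication constraints via Fisher information {\it J. Mach. Learn. Res.} {\bf 21}
\bibitem{bolthausen} Bolthausen E 2014 {\it Commun. Math. Phys.} {\bf 325} 333
\bibitem{bm} Bayati M and Montanari A 2011 {\it IEEE Trans. Inf. Theory} {\bf 57} 764
\bibitem{goles} Goles-Chacc E, Fogelman-Souli\'e F and Pellegrin D 1985 {\it Discrete Appl. Math.} {\bf 12} 261
\bibitem{pitt} Pitt L D 1982 {\it Ann. Probab.} {\bf 10} 496
\bibitem{borell} Borell C 1975 {\it Invent. Math.} {\bf 30} 207
\bibitem{at} Adler R J and Taylor J E 2007 {\it Random Fields and Geometry} (New York: Springer) chapter 2
\bibitem{royen} Royen T 2014 {\it Far East J. Theor. Stat.} {\bf 48} 139
\bibitem{bh} Baum E B and Haussler D 1989 {\it Neural Comput.} {\bf 1} 151
\bibitem{bbl} Boucheron S, Bousquet O and Lugosi G 2005 {\it ESAIM Probab. Stat.} {\bf 9} 323
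\end{thebibliography}

\end{document}
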